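# A HAMBLY–LYONS THEOREM FOR INTEGRAL EQUATIONS WITH A MEASURE HAVING ONE-SIDED JUMPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Left-continuous functions of bounded variation with values in $\mathbb R^d$ are considered; their jumps may be dense. A necessary and sufficient condition is found for two such functions to produce the same terminal values in all homogeneous linear Volterra–Stieltjes equations with constant coefficients. Besides what is already lost for continuous functions, only the position and the order of jumps along a straight line parallel to them are lost. Autonomous nonlinear equations with a bounded right-hand side and a small Lipschitz constant are shown to recover exactly this additional information.

**Mathematics Subject Classification.** 45D05, 26A42, 60L10, 93B15.

**Key words and phrases.** Integral equation with measure, regular functions, product integral, signature, reduced path, expected signature.

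## § 1. Introduction

In [1], Dzhgarkava studies controlled objects driven by a vector measure $\beta$, with a boundary restriction that involves only the initial and terminal values of the trajectory. We ask how much of the measure these values determine. For which $\beta$ and $\tilde\beta$ does the equation

$$x(t)=x^0+\int_0^t A(d\beta(s))\,x(s),\qquad 0\le t\le1, \tag{1.1}$$

have the same value $x(1)$ for all constant coefficients $A$ and all $x^0$? As in [1], the measure is given by a left-continuous function of bounded variation, and the integral is of interior type (see also [2]). A jump $v$ thus acts through the resolvent $(\mathrm{id}-A(v))^{-1}$.

For continuous functions the answer is known. Extending the work of Chen [3], Hambly and Lyons [4] proved that the sequence of iterated integrals, called the signature, determines a path up to parametrization and tree-like pieces. Their theorem was carried over to continuous weakly geometric rough paths in [5], and an elementary proof is given in [6].

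Jumps have been treated in several ways. Under the Marcus convention [7] a jump is replaced by a segment, which leads back to the continuous case; uniqueness after adjoining time as a coordinate is proved in [8]. Finite sequences of jumps are studied in [9] by means of an enlarged family of iterated sums. Equations with forward jumps are developed in [10]. We know of no classification for Stieltjes equations in which a continuous part and jumps are both present and no coordinate is adjoined. The obstacle is the extra term in the formula of integration by parts [1, Theorem 3.8]. Because of it, a product of iterated integrals is no longer a linear combination of iterated integrals.

There are six sections. In the second, we attach to every jump its *axis*, a straight line in the tree of reduced paths, and express the solution of (1.1) through the axes.

The third section contains two uniqueness lemmas. The first of them is due to Chevyrev and Lyons [11].

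In the fourth section, each jump is replaced by a segment of exponentially distributed length. This uses the classical representation of a resolvent as an average of a semigroup, and it turns the signature of $\beta$ into the expected signature of a continuous random path. The main work is to find the reduced form of that path.

The fifth section gives the answer for $\mathbb R^d$-valued measures (Theorem 5.1). The terminal values coincide if and only if the continuous parts have the same signature and the jumps can be matched so as to preserve their vectors, their axes, and the order of any two jumps with different axes. The same condition applies to forward equations. For finite-dimensional phase spaces it also applies to measures with values in a B-space.

In the sixth section we treat autonomous nonlinear equations with a bounded right-hand side and a small Lipschitz constant (Theorem 6.1). We also show that one-sided continuity cannot be omitted from Theorem 5.1.

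## § 2. Iterated Integrals with Measure

Let $\mathcal J=[0,1]$ and let $V=\mathbb R^d$ with the Euclidean norm. As in [1], $CN(\mathcal J,X)$ is the space of regular (regulated) functions with values in a B-space $X$ which are left-continuous, and continuous at zero. By a *measure* we mean a function $\beta\in CN(\mathcal J,V)$ of bounded variation with $\beta(0)=0$. For $x\in CN(\mathcal J,X)$, the bilinear integral of [1, §3] equals a Lebesgue–Stieltjes integral:

$$\int_0^t d\beta(s)\,x(s)=\int_{[0,t)}d\beta(s)\,x(s+).$$

Indeed, the two sides agree on step-functions and are continuous in the uniform norm.

Let $D\subset(0,1)$ be the set of discontinuities of $\beta$. For $\tau\in D$ and finite $F\subset D$ put

$$v_\tau=\beta(\tau+)-\beta(\tau),\qquad \beta^\circ(t)=\beta(t)-\sum_{\tau<t}v_\tau,\qquad \beta^F(t)=\beta^\circ(t)+\sum_{\tau\in F,\ \tau<t}v_\tau .$$

Then $\operatorname{var}(\beta-\beta^F)\to0$ as $F\uparrow D$. Objects belonging to a second measure $\tilde\beta$ will carry a tilde.

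Let $T=\prod_{n\ge0}V^{\otimes n}$ be the algebra of tensor series with coordinatewise convergence, and let $T_N$ be its truncation at degree $N$. Products over ordered sets are written with the index increasing from left to right.

**Definition 2.1.** The *signature* of $\beta$ is the series $S(\beta)\in T$ with components

$$S_0=1,\qquad S_n=\int_{0\le t_1\le\dots\le t_n<1}d\beta(t_1)\otimes\dots\otimes d\beta(t_n).$$

Its truncation is the value $x(1)$ in (1.1) for $X=T_N$, $A(v)x=x\otimes v$ and $x^0=1$.

A *path* is a continuous $V$-valued function $y$ of bounded variation on a compact interval, considered up to translation. Its *lift* $Y(t)$ is the signature of its part up to time $t$. We use the following standard facts [4].

- Concatenation of paths multiplies signatures (Chen's identity), and reversal inverts them. Hence the signatures of paths form a group $G$.
- A segment with increment $v$ has signature $e^v$. A path of length $\lambda$ satisfies $|S_n|\le\lambda^n/n!$.
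- If paths with a common Lipschitz constant converge uniformly, then their lifts converge uniformly in each degree. In particular, $G$ is $\sigma$-compact in $T$.

A path is *reduced* if its lift is injective. An interval $[s,t]$ with $s<t$ and $Y(s)=Y(t)$ is a *loop*, *based* at $Y(s)$.

**Theorem 2.1** ([4]; [5, Lemma 4.6]). *Every $p\in G$ is the signature of a reduced path, which is unique up to increasing reparametrization. Its length $\|p\|$ is the least length of a path with signature $p$.*

Thus $\rho(p,q)=\|p^{-1}q\|$ is a left-invariant metric on $G$, and all lifts are $\rho$-continuous.

Let the longest common initial piece of the reduced paths of $p$ and $q$ have length $\lambda$. Go back along the first path to the fork, and then forward along the second. The resulting path is reduced, because initial pieces with equal signatures coincide by Theorem 2.1. Therefore

$$\rho(p,q)=\|p\|+\|q\|-2\lambda, \tag{2.1}$$

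and $(G,\rho)$ is a real tree (cf. [5]).

A *line* in $G$ is a coset $p\exp\ell$, where $\ell\subset V$ is a one-dimensional subspace, called its direction. A path *moves along* $\ell$ on an interval if all its increments there lie in $\ell$. This is equivalent to its lift staying on one line with direction $\ell$.

**Lemma 2.2.** *Two different lines have at most one common point. For every line $L$ there is a $\rho$-continuous retraction $r_L:G\to L$ which is locally constant outside $L$. If $L=\exp\ell$, then $r_L(e^zp)=e^zr_L(p)$ for $z\in\ell$.*

*Proof.* If $p\ne q$ lie on a line, then $p^{-1}q=e^v$ with $v\ne0$, and the line is $p\exp(\mathbb Rv)$. This proves the first assertion.

A line is an isometric copy of $\mathbb R$ in a real tree. The nearest-point projection onto it is continuous and is locally constant outside it. It commutes with every isometry preserving the line, and left multiplication by $e^z$ is such an isometry for $\exp\ell$. ■

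**Definition 2.2.** Let $\gamma$ be the lift of $\beta^\circ$. The *axis* of the jump at $\tau\in D$ is the line

$$L_\tau=\gamma(\tau)\exp(\mathbb Rv_\tau).$$

Two points of $D$ belong to the same *block* if they, and all points of $D$ between them, have the same axis.

The blocks form an at most countable linearly ordered set $C$. The axis of a block $c$ is denoted by $L_c$, and its direction by $\ell_c$.

Let $A$ be a linear map of $V$ into a Banach algebra $\mathcal A$ with unity. Extend it multiplicatively to tensors, and put $A(p)=\sum_nA(p_n)$ for $p\in G$. This is a homomorphism on $G$ with $A(e^v)=e^{A(v)}$.

**Lemma 2.3.** *Let all the elements $1-A(v_\tau)$ be invertible, and let $U(t)=A(\gamma(t))$. Then the solution of $W(t)=1+\int_0^tW(s)A(d\beta(s))$ satisfies*

$$W(1)=\lim_{F\uparrow D}\ \prod_{\tau\in F}\bigl(1-U(\tau)A(v_\tau)U(\tau)^{-1}\bigr)^{-1}\cdot U(1). \tag{2.2}$$

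*The factor with index $\tau$ depends only on $v_\tau$ and $L_\tau$. Factors with the same axis commute.*

*Proof.* By [1, Corollary 4.4], the operator $W\mapsto W-\int_0^{\,\cdot}WA(d\beta)$ is invertible in $CN(\mathcal J,\mathcal A)$. It is the norm limit of the corresponding operators for $\beta^F$. Hence the solutions for $\beta^F$ converge to $W$.

The solution for $\beta^F$ is multiplied on the right by $(1-A(v_\tau))^{-1}$ at a jump, and by $U(s)^{-1}U(t)$ over an interval $(s,t]$ without jumps. This gives (2.2).

A factor does not change if $\gamma(\tau)$ is replaced by another point of $L_\tau$. Choosing the same point for two jumps with a common axis shows that their factors commute. ■

In particular, taking $\mathcal A=T_N$ for all $N$, we obtain

$$S(\beta)=\lim_{F\uparrow D}\prod_{\tau\in F}(1-\xi_\tau)^{-1}\cdot\gamma(1),\qquad \xi_\tau=\gamma(\tau)v_\tau\gamma(\tau)^{-1}. \tag{2.3}$$

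## § 3. Uniqueness for Expected Signatures and Ordered Products

The first lemma and the method of its proof come from [11]. We include the argument in the case we need.

**Lemma 3.1.** *Let $y,\tilde y$ be random paths whose lengths have a finite exponential moment of some order $\varepsilon>0$. If $\mathbb ES(y)=\mathbb ES(\tilde y)$, then $S(y)$ and $S(\tilde y)$ have the same distribution in $T$.*

*Proof.* Let $A$ map $V$ linearly into skew-Hermitian matrices. For $\zeta\in\mathbb C$, the matrix $(\zeta A)(S(y))$ is the terminal value of the solution of $dU=\zeta UA(dy)$ starting at the identity. Its norm is therefore at most $\exp(|\operatorname{Im}\zeta|\,|A|\operatorname{var}y)$.

Its expectation is thus holomorphic in the strip $|\operatorname{Im}\zeta|\,|A|<\varepsilon$, with Taylor coefficients $A(\mathbb ES_n(y))$ at zero. Taking $\zeta=1$, we get $\mathbb EA(S(y))=\mathbb EA(S(\tilde y))$.

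The entries of the unitary matrices $A(p)$ are bounded Borel functions of $p\in G$. This family contains $1$. It is closed under conjugation and multiplication, as one sees by using $\bar A$ and $A\otimes1+1\otimes A'$.

The entries corresponding to maps $A$ with rational coefficients separate points. Indeed, suppose that $A(p)=A(q)$ for all such $A$. By continuity and homogeneity, $A(p_n)=A(q_n)$ for every $n$ and every skew-Hermitian $A$. By complexification this holds for every matrix-valued $A$. Right multiplication in $T_n$ then gives $p_n=q_n$.

Since $G$ is a standard Borel space, a countable separating family of Borel functions generates its Borel $\sigma$-algebra. The monotone class theorem completes the proof. ■

**Lemma 3.2.** *Let $(a_c)_{c\in C}$ and $(\tilde a_c)_{c\in\tilde C}$ be absolutely summable families of nonzero vectors in $\mathbb R^2$, indexed by linearly ordered sets. Suppose that any two of all these vectors are equal or linearly independent, and that*

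$$\sum_{c_1<\dots<c_n}a_{c_1}\otimes\dots\otimes a_{c_n}=\sum_{c_1<\dots<c_n}\tilde a_{c_1}\otimes\dots\otimes\tilde a_{c_n},\qquad n\ge1. \tag{3.1}$$

*Then there is an increasing bijection $\pi:C\to\tilde C$ with $\tilde a_{\pi c}=a_c$.*

*Proof.* By (3.1) and absolute convergence,

$$\prod_c(1+A(a_c))=\prod_c(1+A(\tilde a_c))$$

for every linear map $A$ into a Banach algebra with unity. Take $A(a)=f(a)\cdot1+a$ in a sufficiently high truncation of the tensor algebra of $\mathbb R^2$, where $f$ is a linear functional.

Only finitely many indices $c_1<\dots<c_j$ satisfy $f(a_c)=-1$. The lowest nonzero term of the left-hand product is

$$\prod_{f(a_c)\ne-1}(1+f(a_c))\cdot a_{c_1}\otimes\dots\otimes a_{c_j},$$

the scalar coefficient being nonzero by summability. The right-hand product has a lowest term of the same form. Proportional nonzero decomposable tensors have proportional factors, and here proportional factors are equal. So the vectors lying on the affine line $f=-1$ form the same finite sequence in both families.

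Any one or two of the given vectors lie on such a line. Hence each vector occurs equally often in the two families. The bijection matching the $i$-th occurrences of each vector preserves the order of every pair. ■

## § 4. The Random Path Associated with a Measure

Fix a measure $\beta$. Consider the paths $y$ with $S(y)=\gamma(1)$ for which there are times $s_c$, nondecreasing in $c\in C$, such that $Y(s_c)\in L_c$. One such path is $\beta^\circ$.

There is a shortest such path. To see this, parametrize a minimizing sequence with constant speed on $\mathcal J$. Apply the Arzelà–Ascoli theorem to the paths and the diagonal process to the times $s_c$. The conditions persist in the limit because lines are closed in $T$, and length is lower semicontinuous.

Let $y$ be a shortest path, parametrized by arc length on $[0,\lambda]$. Denote by $Q_c$ the connected component of $s_c$ in the closed set

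$$\{s\in[0,\lambda]:\ Y(s)\in L_c,\ \ s\ge s_{c'}\text{ for all }c'<c,\ \ s\le s_{c'}\text{ for all }c'>c\}.$$

Then

$$\max Q_c\le\min Q_{c'}\quad\text{for } c<c'. \tag{4.1}$$

This is clear if another block lies between $c$ and $c'$. Otherwise $L_c\ne L_{c'}$. If (4.1) failed, $Y$ would stay in $L_c\cap L_{c'}$ on a nondegenerate interval, which is impossible by Lemma 2.2.

By (4.1), each $s_c$ may be replaced by any point of $Q_c$. Since a shortest path has no removable loops, it follows that

$$\text{for every loop }[s,t]\text{ of }y\text{ there is a block }c\text{ with }Q_c\subset(s,t). \tag{4.2}$$

In particular, $Y$ is injective on each $Q_c$. Hence $y$ traverses there a segment, possibly degenerate, with increment $k_c\in\ell_c$. We have $\sum|k_c|\le\lambda$.

Delete all these segments from $y$. There remains a unit-speed path $\kappa$ on $[0,M]$, where $M=\lambda-\sum|k_c|$. The segment with index $c$ was deleted at the parameter value

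$$m_c=\min Q_c-\sum_{c'<c}|k_{c'}|.$$

We now insert other segments at the same places. Fix numbers $w_c>0$ with finite sum. In $[0,M+\sum w_c]$ define the *slots*

$$I_c=\Bigl[m_c+\sum_{c'<c}w_{c'},\ m_c+\sum_{c'\le c}w_{c'}\Bigr].$$

Let $\theta(s)$ be the Lebesgue measure of $[0,s]\setminus\bigcup I_c$, so that $\theta=m_c$ on $I_c$. For an absolutely summable family $z=(z_c)$ with $z_c\in\ell_c$, put

$$y^z(s)=\kappa(\theta(s))+\sum_c\frac{|I_c\cap[0,s]|}{w_c}\,z_c .$$

Then $y^k$ is a reparametrization of $y$, and $\operatorname{var}(y^z-y^{z'})=\sum|z_c-z'_c|$. Denote the lift of $y^z$ by $Y^z$.

**Lemma 4.1.** *The following statements hold.*

*(a) $S(y^k)=\gamma(1)$, and $Y^k(I_c)\subset L_c$ for all $c$.*

*(b) If $(s,t)$ meets no slot, then $y^z$ is reduced on $[s,t]$.*

*(c) If all $z_c\ne0$, then $y^z$ does not move along $\ell_c$ on any interval strictly containing $I_c$.*

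*Proof.* Statement (a) holds by construction. In (b), the piece in question is a piece of $y$ whose interior meets no $Q_c$, so (4.2) applies.

To prove (c), suppose that such an interval extends to the right of $I_c$; the other case is symmetric.

If it meets the interior of a later slot $I_{c'}$, then all blocks from $c$ to $c'$ have direction $\ell_c$, and $\kappa$ moves along $\ell_c$ on $[m_c,m_{c'}]$. Thus $y^k$ also moves along $\ell_c$ from $I_c$ to $I_{c'}$. By (a), all these blocks have the same axis, contrary to the definition of a block.

Otherwise there is $\varepsilon>0$ such that $\kappa$ moves along $\ell_c$ on $[m_c,m_c+\varepsilon]$ and $m_{c'}\ge m_c+\varepsilon$ for all $c'>c$. Then $Q_c$ can be prolonged by $\varepsilon$, contrary to its definition. ■

Let $E_\tau$, $\tau\in D$, be independent exponential random variables with mean $1$, and put

$$Z_c=k_c+\sum_{\tau\in c}E_\tau v_\tau . \tag{4.3}$$

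The vectors $Z_c\in\ell_c$ are independent, and their distributions have no atoms. The length of $y^Z$ is at most $R=\lambda+\sum E_\tau|v_\tau|$. For small $\varepsilon>0$,

$$\mathbb Ee^{\varepsilon R}=e^{\varepsilon\lambda}\prod_\tau(1-\varepsilon|v_\tau|)^{-1}<\infty. \tag{4.4}$$

**Lemma 4.2.** $\mathbb ES(y^Z)=S(\beta)$.

*Proof.* For finite $F\subset D$, define $Z^F$ by retaining in (4.3) only the terms with $\tau\in F$. We have $pv_\tau p^{-1}=\xi_\tau$ for every $p\in L_\tau$. Therefore Chen's identity and Lemma 4.1(a) give

$$S(y^{Z^F})=\prod_{\tau\in F}e^{E_\tau\xi_\tau}\cdot\gamma(1).$$

The factors are independent, and $\mathbb Ee^{E_\tau\xi_\tau}=\sum_n\xi_\tau^n=(1-\xi_\tau)^{-1}$. As $F\uparrow D$, the left-hand side converges to $S(y^Z)$, and its $n$-th component is dominated by $R^n/n!$. It remains to use (2.3). ■

**Lemma 4.3.** *Almost surely, the path $y^Z$ is reduced.*

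*Proof.* Write $Y=Y^Z$ and $I_c=[i_c,j_c]$. Let $\Lambda_c=Y(i_c)\exp\ell_c$ be the line containing $Y(I_c)$. Almost surely all $Z_c\ne0$, so that $y^Z$ is constant on no interval.

*Step 1. Almost surely, every loop containing a slot $I_c$ is based at a point of $\Lambda_c$.*

Fix $c$ and all $Z_{c'}$ with $c'\ne c$. The sets

$$P_-=\{Y(i_c)^{-1}Y(s):s\le i_c\},\qquad P_+=\{Y(j_c)^{-1}Y(t):t\ge j_c\}$$

are $\rho$-compact and do not depend on $Z_c$. Put $L=\exp\ell_c$. A loop containing $I_c$ and based outside $\Lambda_c$ gives an equality $p=e^{Z_c}q$ with $p\in P_-\setminus L$ and $q\in P_+\setminus L$. By Lemma 2.2,

$$e^{Z_c}=r_L(p)\,r_L(q)^{-1}.$$

The map $r_L$ is locally constant on the separable sets $P_\pm\setminus L$, so it takes only countably many values there. Thus only countably many values of $Z_c$ are exceptional, and together they have probability zero.

The exceptional event is measurable. Indeed, the triples $(z,s,t)$ describing such loops form the intersection of a closed and an open set. Its projection along the compact variables $s,t$ is of type $F_\sigma$. Fubini's theorem and the countability of $C$ finish this step.

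*Step 2. Every loop $[s,t]$ has a slot contained in $(s,t)$.*

Suppose not. A loop cannot lie within one slot. Hence it splits into three consecutive pieces, some possibly degenerate:

- a terminal part of a slot, with increment $a$;
- a middle piece whose interior meets no slot;
- an initial part of a slot, with increment $b$.

The middle piece is reduced by Lemma 4.1(b), and its signature is $e^{-a}e^{-b}$. This excludes $a=b=0$. By symmetry, let $a\ne0$, and let $I_c$ be the first slot.

Apply Theorem 2.1 to the middle piece. If $a$ and $b$ are linearly independent, it consists of the two segments $-a$ and $-b$. Otherwise $b\in\ell_c$, and it is the segment $-a-b$, possibly degenerate. In either case $y^Z$ continues to move along $\ell_c$ after $I_c$. This contradicts Lemma 4.1(c).

*Step 3. There are no loops.*

Let $[s,t]$ be a loop based at $o$. By Steps 1 and 2, there is a slot $I_c\subset(s,t)$, and $o\in\Lambda_c$. At one end of $I_c$ the value of $Y$ differs from $o$. Choose a nondegenerate closed interval $N\subset(s,t)$, adjacent to $I_c$ at this end, on which $Y\ne o$.

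By Lemma 4.1(c), $Y$ lies outside $\Lambda_c$ at some point of $N$. Let $(s',t')\subset(s,t)$ be the component of this point in the set $\{Y\notin\Lambda_c\}$. One of its ends lies in $N$. The function $r_{\Lambda_c}\circ Y$ is constant on $[s',t']$ by Lemma 2.2. Hence $[s',t']$ is a loop based at a point $o'\in\Lambda_c$, and $o'\ne o$.

By Step 2 there is a slot $I_{c'}\subset(s',t')$. On it $Y$ lies outside $\Lambda_c$, so $\Lambda_{c'}\ne\Lambda_c$. But Step 1, applied to both loops, gives $o,o'\in\Lambda_{c'}$. Two different lines then have two common points, contrary to Lemma 2.2. ■

## § 5. Linear Equations with the Same Terminal Values

**Definition 5.1.** Measures $\beta$ and $\tilde\beta$ are *equivalent* if $\gamma(1)=\tilde\gamma(1)$ and there is a bijection $\pi:D\to\tilde D$ such that

(i) $\tilde v_{\pi\tau}=v_\tau$ and $\tilde L_{\pi\tau}=L_\tau$ for all $\tau\in D$;

(ii) $\pi\tau<\pi\tau'$ whenever $\tau<\tau'$ and $L_\tau\ne L_{\tau'}$.

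Suppose that $S(\beta)=S(\tilde\beta)$. We shall deduce that the measures are equivalent.

By (4.4) and Lemmas 4.2 and 3.1, the signatures of $y^Z$ and $\tilde y^{\tilde Z}$ have the same distribution. Taking $Z$ and $\tilde Z$ conditionally independent given a common value of the signature, we realize them on one probability space so that these signatures are equal almost surely. By Lemma 4.3 and Theorem 2.1, the two random paths then coincide almost surely up to parametrization.

We next recognize the slots in this common path. Call a *link* a maximal nondegenerate interval on which the path moves along some direction. Different links have disjoint interiors, and every slot is a link by Lemma 4.1(c).

Any other link of $y^Z$ is maximal among the intervals of straight motion whose interiors avoid the slots. These maximal intervals, and the increments over them, do not depend on $Z$. The increments therefore belong to a nonrandom countable set $\Xi$. Define $\tilde\Xi$ in the same way. Almost surely no $Z_c$ and no $\tilde Z_c$ belongs to $\Xi\cup\tilde\Xi$. So in both paths the slots are exactly the links whose increments lie outside $\Xi\cup\tilde\Xi$.

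Deleting these links gives $\kappa=\tilde\kappa$. It also shows that almost surely

$$\text{the ordered families }(m_c,Z_c)_{c\in C}\text{ and }(\tilde m_c,\tilde Z_c)_{c\in\tilde C}\text{ are isomorphic.} \tag{5.1}$$

The isomorphism in (5.1) may be random, and we need a fixed one. Let $\mu_c$ be the distribution of $(m_c,Z_c)$. For a bounded continuous function $\psi:\mathbb R\times V\to\mathbb R^2$ put

$$a_c=\int|z|\,\psi(m,z)\,\mu_c(dm,dz),$$

and define $\tilde\mu_c$ and $\tilde a_c$ likewise. Both families of vectors are absolutely summable.

All $\mu_c$ and $\tilde\mu_c$ are probability measures concentrated on $\{z\ne0\}$. Thus two of them that are different become linearly independent after multiplication by $|z|$. The determinant of the two corresponding vectors is then a nonzero continuous polynomial in $\psi$. By Baire's theorem we can choose $\psi$ so that all the vectors are nonzero and different distributions give linearly independent vectors.

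By (5.1), the equalities (3.1) hold almost surely for the random vectors $|Z_c|\psi(m_c,Z_c)$ and $|\tilde Z_c|\psi(\tilde m_c,\tilde Z_c)$. Take expectations, using (4.4) and the independence within each family. This gives (3.1) for $a_c$ and $\tilde a_c$. Lemma 3.2 now provides a nonrandom increasing bijection $\pi:C\to\tilde C$ with $\tilde\mu_{\pi c}=\mu_c$.

The distribution $\mu_c$ determines $m_c$ and $\ell_c$. Identifying $\ell_c$ with $\mathbb R$, we have

$$\bigl(\mathbb Ee^{i\zeta Z_c}\bigr)^{-1}=e^{-i\zeta k_c}\prod_{\tau\in c}(1-i\zeta v_\tau),\qquad\zeta\in\mathbb R.$$

The right-hand side is entire. Its zeros determine the jumps of the block with their multiplicities, and the remaining factor determines $k_c$.

Consequently $y^k$ and $\tilde y^{\tilde k}$ arise from the same path $\kappa$ by inserting the same segments at the same places and in the same order. Lemma 4.1(a) gives $\gamma(1)=\tilde\gamma(1)$ and $L_c=\tilde L_{\pi c}$. Matching equal jumps within corresponding blocks, we obtain a bijection of $D$ onto $\tilde D$ with property (i). It has property (ii) because jumps with different axes belong to different blocks.

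This proves the principal implication of the following theorem.

**Theorem 5.1.** *Let $\beta,\tilde\beta\in CN(\mathcal J,\mathbb R^d)$ have bounded variation and vanish at zero. The following conditions are equivalent.*

*(a) For every B-space $X$, every $x^0\in X$ and every linear map $A:\mathbb R^d\to B(X,X)$ such that $\mathrm{id}-A(v)$ is invertible for all jumps $v$ of both measures, the solutions of (1.1) for $\beta$ and $\tilde\beta$ coincide at $t=1$.*

*(b) Condition (a) holds for finite-dimensional $X$.*

*(c) $S(\beta)=S(\tilde\beta)$.*

*(d) The measures are equivalent in the sense of Definition 5.1.*

*Proof.* Clearly (a) implies (b). The choice $X=T_N$ shows that (b) implies (c), and we have just proved that (c) implies (d).

Assume (d). Apply Lemma 2.3 in the algebra $B(X,X)$ with reversed multiplication, so that $x(1)=W(1)x^0$. For finite $F$, the products in (2.2) over $F$ and over $\pi F$ consist of the same factors. Any two factors occurring in opposite orders commute. Hence the products are equal, and passage to the limit gives (a). ■

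For forward equations a jump acts by $\mathrm{id}+A(v)$. The corresponding signature $S^-(\beta)$ is defined by integration over $t_1<\dots<t_n$.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, $S^-(\beta)=S^-(\tilde\beta)$ if and only if the measures are equivalent.*

*Proof.* Approximating by $\beta^F$, we obtain $S^-(\beta)=\lim_F\prod_{\tau\in F}(1+\xi_\tau)\cdot\gamma(1)$.

Let $\alpha$ be the continuous anti-automorphism of $T$ with $\alpha(v)=-v$ for $v\in V$. Reversal of paths shows that $\alpha(p)=p^{-1}$ on $G$, whence $\alpha(\xi_\tau)=-\xi_\tau$. By (2.3), $S^-(\beta)=\alpha(S(\beta))^{-1}$. So the two signatures determine each other. ■

If $V$ is an arbitrary B-space, regard tensors as multilinear forms on $V^*$. Definitions 2.1, 2.2 and 5.1 then retain their meaning.

**Corollary 5.3.** *For measures with values in a B-space $V$, condition (b), with bounded $A$, is equivalent to condition (d).*

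*Proof.* By Theorem 5.1, condition (b) means that $P\beta$ and $P\tilde\beta$ are equivalent for every map $P:V\to\mathbb R^N$ given by finitely many continuous functionals. This follows from (d) by restricting $\pi$ to the jumps with $Pv_\tau\ne0$.

Conversely, use Baire's theorem to choose $f\in V^*$ injective on the countable set consisting of zero and all jump vectors of both measures. For every $P$ that includes $f$ we have a bijection $\pi_P:D\to\tilde D$ preserving the jump vectors. Each vector occurs finitely often, so such bijections form a compact set under pointwise convergence. Let $\pi$ be a cluster point of the net $(\pi_P)$.

Two of the axes coincide if their images coincide for cofinally many $P$, since $f$ fixes the parameter along each of them. It follows that $\pi$ satisfies (i). It also follows that different axes have different images for all sufficiently large $P$, which gives (ii). Finally, $\gamma(1)=\tilde\gamma(1)$ because all their images agree. ■

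## § 6. Nonlinear Equations with the Same Terminal Values

Let again $V=\mathbb R^d$, and consider the equation

$$x(t)=x^0+\int_0^tg(x(s))\,d\beta(s),\qquad g:\mathbb R^n\to B(V,\mathbb R^n). \tag{6.1}$$

Call $g$ *admissible* if it is bounded and has a Lipschitz constant $K$ with

$$K\max(\operatorname{var}\beta,\operatorname{var}\tilde\beta)<1.$$

As in [1, Theorem 4.5], the contraction principle then gives a unique solution for each of the two measures.

**Theorem 6.1.** *Let $\beta,\tilde\beta$ be as in Theorem 5.1. The solutions of (6.1) for these measures coincide at $t=1$ for all $n$, all $x^0$ and all admissible $g$ if and only if $\gamma(1)=\tilde\gamma(1)$ and there is an increasing bijection $\pi:D\to\tilde D$ such that*

$$\tilde v_{\pi\tau}=v_\tau,\qquad\tilde\gamma(\pi\tau)=\gamma(\tau)\qquad\text{for all }\tau\in D.$$

*Proof. Necessity.* Introduce the extended measure

$$B(t)=\Bigl(\beta(t),\ \int_0^t\beta(s)\otimes d\beta(s)\Bigr)\in V\oplus V^{\otimes2}.$$

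Its jumps are $(v_\tau,\ \beta(\tau+)\otimes v_\tau)$. The first $N$ components of $S(B)$ are the terminal values of $X_1,\dots,X_N$ in the triangular system

$$z(t)=\int_0^td\beta,\qquad X_j(t)=\int_0^tX_{j-1}\otimes(d\beta,\ z\otimes d\beta),\qquad X_0=1.$$

Truncate the coordinates on the right-hand side at a level exceeding their values for both measures. Then pass to the variables $\varepsilon^jX_j$. The right-hand side becomes bounded, with Lipschitz constant $O(\varepsilon)$, and so is admissible for small $\varepsilon$. Hence $S(B)=S(\tilde B)$. Let $\pi$ be the bijection which Theorem 5.1 gives for $B$ and $\tilde B$.

Every block of $B$ is a single point. Indeed, let $\tau<\tau'$ lie in one block. The jumps of $B$ in $[\tau,\tau']$ are then parallel, which implies $\beta(\tau+)=\beta(\tau'+)$. The increment of $B^\circ$ over this interval is parallel to them too. Thus $B(\tau'+)-B(\tau+)$ is a multiple of $(v_\tau,\beta(\tau+)\otimes v_\tau)$. Its first component is zero, so it vanishes. But integration by parts shows that the trace of its second component is

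$$\int_{(\tau,\tau']}\langle\beta(s+),d\beta(s)\rangle=\frac12\sum_{\tau<\sigma\le\tau'}|v_\sigma|^2>0,$$

a contradiction.

So between two jumps of $B$ with the same axis there is a jump with another axis. By (ii), $\pi$ is increasing. Equality of the extended jumps gives $\tilde v_{\pi\tau}=v_\tau$ and $\tilde\beta(\pi\tau+)=\beta(\tau+)$. Subtracting the sums of jumps, we get $\tilde\beta^\circ(\pi\tau)=\beta^\circ(\tau)$.

Projection onto $V$ shows that $\gamma(1)=\tilde\gamma(1)$, and that $\gamma(\tau)$ and $\tilde\gamma(\pi\tau)$ lie on one line. Their components of degree one agree, so they are equal.

*Sufficiency.* For a continuous path $y$, the terminal map of (6.1) depends only on $S(y)$. We recall how this follows from Theorem 2.1. Let $\Phi(p)$ be the terminal map for the reduced path of $p$. By the argument preceding (2.1), the reduced path of $pq$ is obtained from the concatenation of those of $p$ and $q$ by cancelling one piece against its reversal. Hence $\Phi(pq)=\Phi(q)\circ\Phi(p)$. Moreover,

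$$|\Phi(p)x-x-g(x)p_1|\le K\sup|g|\,\|p\|^2.$$

Summing over fine partitions shows that $t\mapsto\Phi(Y(t))x^0$ solves the equation driven by $y$.

Now let $F\subset D$ be finite. The measures $\beta^F$ and $\tilde\beta^{\pi F}$ have the same jumps in the same order, and their corresponding continuous pieces have equal signatures. Their terminal maps therefore coincide. Finally, the solution $x^F$ for $\beta^F$ satisfies

$$\sup_t|x(t)-x^F(t)|\le\frac{\sup|g|\cdot\operatorname{var}(\beta-\beta^F)}{1-K\operatorname{var}\beta}\longrightarrow0,$$

and the same holds for $\tilde\beta$. ■

We close with some particular cases of Theorem 5.1. If there are no jumps, it reduces, together with Theorem 2.1, to the classification of [4]. If $d=1$, all axes coincide, so linear equations determine only $\beta(1)$ and the jumps with their multiplicities. If $\beta^\circ=\tilde\beta^\circ=0$, they determine the jumps and the order of every nonparallel pair.

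The assumption of one-sided continuity is essential. With the integral of [1], a left jump $v$ contributes the factor $1+v$ and a right jump the factor $(1-v)^{-1}$, by [1, Lemma 3.4]. For linearly independent $v,w$ put $a=1+v$, $b=1+w$ and $h=(a+b)/2$. Then

$$ah^{-1}b=2\,(a^{-1}+b^{-1})^{-1}=bh^{-1}a.$$

Thus a left jump $v$, a right jump $-(v+w)/2$ and a left jump $w$ can be put in the opposite order without changing any iterated integral, although no two of them are parallel.
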